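# One Model for All Prior Shifts: Post-hoc Scaling Matches Robust Retraining

Claude

*Autonomous unpublished manuscript*

## Abstract

Post-hoc scaling promises that one pre-trained model can serve every robustness requirement on the class prior. This holds when the model is close to the true class probabilities. Under misspecification, however, standard pre-training can lose a constant against robust retraining, even with infinite data. We show that a different pre-training rule removes the gap. For any distribution and any family of $e^d$ models, we learn one deterministic scorer such that every model in the family is matched by a scaling of that scorer, in the cross-entropy of all classes at once. A class with $n_i$ expected training examples loses $\tilde O(d/n_i)$, and the number of classes enters only through logarithms. For every symmetric convex set of priors, the resulting dependence on $d$ is optimal up to logarithms, even among learners that know the set in advance. It is essential that the scalings are learned: scaling by the prior ratio necessarily has an error linear in the number of classes. We also match retraining in $\delta$-worst accuracy, using a randomized scorer.

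## 1 Introduction

A classifier is often deployed under class proportions that differ from those it was trained on. Distributionally robust optimization (DRO) addresses this by minimizing the worst loss over a set of priors (Sagawa et al., 2020; Zhang et al., 2021). Each new set requires a new training run.

Wei et al. (2023) proposed to train only once. Their method, DROPS, keeps a pre-trained model $\hat\eta$ fixed and learns one multiplier per class on a validation set. The justification is that the Bayes-optimal robust scorer is a scaling of the true class probabilities $\eta$. Accordingly, their guarantee contains the term $\mathbb E\|\hat\eta(x)-\eta(x)\|_1$. This term does not vanish under misspecification, where different priors can favor entirely different models. Their analysis therefore leaves open whether one model can replace retraining when $\eta$ cannot be learned.

We show that it can. Given a family $\mathcal F$ with $d=\log|\mathcal F|$, we learn a single scorer whose scalings dominate all of $\mathcal F$ class by class. The excess cross-entropy on class $i$ is $\tilde O(d/n_i)$, where $n_i$ is the expected number of training examples of that class. We assume nothing about calibration, realizability, convexity or boundedness. The classes also share the cost $d$, so under the training prior the total excess is $\tilde O((d+m)/n)$ for $m$ classes and $n$ examples. Class-wise domination covers all target priors, divergences and radii at once. A lower bound shows that knowing the requirement in advance would not improve the dependence on $d$.

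The construction is a betting game. Each model in $\mathcal F$ bets, class by class, that it predicts better than the shared scorer, and *its vector of stakes is used as its scaling*. A scorer that keeps the total wealth constant is the stationary distribution of an explicit Markov chain on the classes. No model can become rich, so none can outperform its own scaling on any class for long. Averaging logits and log-stakes over time then gives one scorer, and one scaling for each model.

Our results are statistical. The scorer is an ensemble built from $\mathcal F$, and its running time is linear in $|\mathcal F|$.

## 2 Background

**Class-Level Prior Shifts.** Let $\mathcal D$ be a distribution on $\mathcal X\times[m]$, with $m\ge2$, class priors $\pi_i>0$ and class-conditional distributions $P_i$. A scorer is a measurable map $f:\mathcal X\to\Delta_m$. Its loss on class $i$ is $\ell_i(f)=\mathbb E_{x\sim P_i}\ell(i,f(x))$. Unless stated otherwise, $\ell(y,z)=-\log z_y$ is the cross-entropy. The *scaling* of a scorer $s$ by $w\in(0,\infty)^m$ is
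$$
s[w]_i(x)=\frac{w_is_i(x)}{\sum_jw_js_j(x)} .
$$
Equivalently, $\log w$ is added to the logits.

**Group-Level Prior Shifts.** Here each example also has an attribute $a$, and the index $i$ ranges over pairs $(a,y)$. Section 4.6 reduces this setting to the first.

**Evaluation Metrics under Prior Shifts.** A *requirement* is a nonempty compact set $\mathbb G\subseteq\Delta_m$. Its robust loss is
$$
\mathrm{DRL}(f;\mathbb G)=\sup_{g\in\mathbb G}\sum_ig_i\,\ell_i(f),
$$
with $0\cdot\infty=0$. Wei et al. (2023) use the divergence balls $\{g:D(g,r)\le\delta\}$ around a target prior $r$. For the 0-1 loss, $1-\mathrm{DRL}$ is then their $\delta$-worst accuracy. The notation $\tilde O$ hides logarithms of the sample sizes, of $m$ and of the inverse failure probability.

## 3 Reusability Objective under Prior Shifts

Let $\mathcal F$ be the family of models that retraining could return. With unlimited data, retraining attains $\inf_{f\in\mathcal F}\mathrm{DRL}(f;\mathbb G)$. To compete for every $\mathbb G$, we ask for a scorer $\hat s$ with the following property:
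$$
\textbf{Goal:}\qquad\text{for every } f\in\mathcal F\text{ there is a } w_f\text{ such that }\ \ell_i(\hat s[w_f])\le\ell_i(f)+\varepsilon_i\ \text{ for all } i .
$$

Minimizing the training loss does not achieve this. Take two classes with $\pi_2=p$, and two binary features. The feature $x_1$ is always $0$ on class 1 and is a fair coin on class 2. The feature $x_2$ is the indicator of class 2, flipped with a small fixed probability $\tau$. Let $\mathcal F$ consist of all scorers that use one feature.

As $p\to0$, the best training losses are $(\tfrac12+o(1))\,p\log\frac1p$ with $x_1$ and $(1+o(1))\,p\log\frac1p$ with $x_2$. Pre-training therefore selects $x_1$. Write $h$ for the binary entropy. Under the uniform prior, every function of $x_1$ has loss at least $\frac34h(\frac13)>0.47$. Retraining with $x_2$ has loss $h(\tau)$ on both classes, and this can be arbitrarily small.

## 4 Reusable Models under Class Prior Shifts

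### 4.1 Class-wise Domination

Let $\mathcal F$ be countable, fix a positive probability distribution $\mu$ on it, and put $d_f=\log(1/\mu(f))$. For finite $\mathcal F$ one can take $d_f=d=\log|\mathcal F|$. We observe $n\ge5$ i.i.d. examples from $\mathcal D$ and write $L=\log(n^3m)$.

**Theorem 1 (One scorer dominates the family).** *The procedure of Section 4.2 returns a deterministic scorer $\hat s$ and scalings $w_f\in[1/n,1/2]^m$ with the following property. For every $\mathcal D$, with probability at least $1-\alpha$, simultaneously for all $f\in\mathcal F$ and all $B\subseteq[m]$,*
$$
\sum_{i\in B}n\pi_i\Big(\ell_i(\hat s[w_f])-\ell_i(f)\Big)\ \le\ 5L\Big(d_f+|B|\log m+\log\frac4\alpha\Big). \tag{1}
$$
*In particular, for every $f$ and every class $i$,*
$$
\ell_i(\hat s[w_f])\le\ell_i(f)+\frac{5L\,\big(d_f+\log(4m/\alpha)\big)}{n\pi_i}.
$$

Parametric families are covered by discretization. Suppose the logits are $\Lambda$-Lipschitz in a parameter in $[-1,1]^k$, in the sup norm, with $\Lambda\ge1$. A grid with $d=O(k\log(n\Lambda))$ then approximates every loss to within $1/n$. The family may also be a pool of networks trained on independent data, in which case only the size of the pool matters.

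The proof is in Appendix A.1. It rests on the following identity.

**Lemma 2 (Merging identity).** *For $f$ in a countable set, let $q_f\in\Delta_m$ and $c_f\in\mathbb R^m$ have positive entries, with $\sum_{f,i}c_{f,i}<\infty$. Let $s$ be the stationary distribution of the continuous-time Markov chain on $[m]$ that jumps from $j$ to $i$ at rate $R_{ji}=\sum_fc_{f,j}\,q_{f,i}$. Then for every label $i$,*
$$
\sum_fc_{f,i}\left(\frac{q_{f,i}}{s[c_f]_i}-1\right)=0 .
$$

Thus arbitrary predictions $q_f$ can be replaced by scalings of one vector $s$, so that their weighted likelihood ratios average to one whichever label occurs.

### 4.2 Pre-training Approach

For each model $f$ and class $i$, keep two accounts $V_{f,i,\beta}$, indexed by a betting fraction $\beta\in\{\frac1n,\frac12\}$. Initialize them to
$$
V_{f,i,1/2}=\frac1m,\qquad V_{f,i,1/n}=1-\frac1m .
$$
Write $V_{f,i}$ for their sum. For $t=1,\dots,n$, repeat three steps.

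**Step 1: setting wealth and stakes.** From the current accounts, compute
$$
W_f^{(t)}=\mu(f)\prod_{i}V_{f,i},\qquad b^{(t)}_{f,i}=\frac{\sum_\beta\beta\,V_{f,i,\beta}}{V_{f,i}}\in\Big[\frac1n,\frac12\Big].
$$

**Step 2: merging the models.** Let $\tilde f=(1-\frac1n)f+\frac1{nm}$. For each $x$, let $s^{(t)}(x)$ be the vector given by Lemma 2 with $q_f=\tilde f(x)$ and $c_f=W^{(t)}_fb^{(t)}_f$.

**Step 3: settling the bets.** Read the example $(x_t,y_t)$. For each $f$ and $\beta$, set
$$
u_{t,f}=\log\frac{\tilde f_{y_t}(x_t)}{s^{(t)}[b_f^{(t)}]_{y_t}(x_t)},\qquad
V_{f,y_t,\beta}\leftarrow V_{f,y_t,\beta}\,\big(1+\beta(e^{u_{t,f}}-1)\big).
$$

At the end, return the coordinatewise geometric means
$$
\hat s(x)\propto\exp\Big(\frac1n\sum_t\log s^{(t)}(x)\Big),\qquad w_f=\exp\Big(\frac1n\sum_t\log b_f^{(t)}\Big).
$$

The procedure uses neither $\pi$ nor any requirement. For finite $\mathcal F$, a round costs $O(|\mathcal F|m^2+m^3)$ arithmetic operations once the models are evaluated. Evaluating $\hat s$ at a new point repeats Step 2 for each $t$.

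### 4.3 Convergence of the Post-hoc Classifier

Suppose an independent validation set has $N_i\ge1$ examples from $P_i$, and let $N=\sum_iN_i$. When a requirement $\mathbb G$ arrives, let $\hat w_{\mathbb G}$ minimize the validation estimate of $\mathrm{DRL}(\hat s[w];\mathbb G)$ over $w\in[1/n,1]^m$. This is a convex problem in the $m$ variables $\log w_i$.

**Theorem 3.** *With probability at least $1-2\alpha$, simultaneously for all requirements $\mathbb G$ and all $f\in\mathcal F$,*
$$
\begin{aligned}
\mathrm{DRL}(\hat s[\hat w_{\mathbb G}];\mathbb G)\le\ &\mathrm{DRL}(f;\mathbb G)
+\frac{5L}{n}\max_{g\in\mathbb G}\left\{\Big(d_f+\log\frac4\alpha\Big)\max_i\frac{g_i}{\pi_i}+\log m\sum_i\frac{g_i}{\pi_i}\right\}\\
&+4L\sqrt{\Big(m\log(3N+3)+\log\frac1\alpha\Big)\max_{g\in\mathbb G}\sum_i\frac{g_i^2}{N_i}} .
\end{aligned}
$$

The proof is in Appendix A.2. As in Wei et al. (2023), there is a validation term and a term for the pre-trained model. The validation term does not depend on $\mathcal F$. The model term now measures the distance to ideal retraining, and it decays as $1/n$ for every distribution. It is $\tilde O((d+m)/n)$ for $\mathbb G=\{\pi\}$ and $\tilde O(d/(n\min_i\pi_i))$ for the worst-class loss.

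### 4.4 Optimality

In the next theorem a learner may be randomized and may output any scorer. It knows $\mathcal F$ and $\pi$, and it sees $n$ i.i.d. examples in total. The constant $c>0$ is universal.

**Theorem 4.** *Fix $\pi$, and let class 1 be a rarest class.*

*(a) (Knowing the requirement does not help.) Let $\mathbb G$ be convex and invariant under permutations, let $\gamma=\max_{g\in\mathbb G}g_1$, and let $d\ge1$ be an integer. There is a family of $2^d$ models such that every learner $\hat f$, even one designed for $\mathbb G$, satisfies for some $\mathcal D$ with prior $\pi$*
$$
\mathbb E\,\mathrm{DRL}(\hat f;\mathbb G)-\min_{f\in\mathcal F}\mathrm{DRL}(f;\mathbb G)\ge c\,\gamma\min\Big\{1,\frac d{n\pi_1}\Big\}.
$$

*(b) (The term $|B|$ is needed.) Let $\pi$ be uniform, $m$ even, $n\ge m$ and $k\le m/2$. There is a family of two models such that every learner $\hat s$ satisfies for some $\mathcal D$ with prior $\pi$*
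$$
\mathbb E\max_{f\in\mathcal F}\ \inf_w\ \max_{|B|\le2k}\ \sum_{i\in B}n\pi_i\big(\ell_i(\hat s[w])-\ell_i(f)\big)\ge ck .
$$

*(c) (The prior ratio is not enough.) Let $m\ge3$ be odd. There is a single model $f$ such that every learner $\hat s$ satisfies, for some $\mathcal D$ with prior $\pi$ and some $g\in\Delta_m$,*
$$
\mathbb E\sum_ig_i\big(\ell_i(\hat s[g/\pi])-\ell_i(f)\big)\ge c\min\Big\{1,\frac m{n\pi_1}\Big\}.
$$

The proof is in Appendix A.3. In part (a) we have $\max_{g\in\mathbb G}\max_ig_i/\pi_i=\gamma/\pi_1$. So for $d\le n\pi_1$, the coefficient of $d$ in Theorem 3 is optimal up to the factor $L$. This includes every radius of every $f$-divergence ball around the uniform prior. We make no optimality claim for the validation term.

Part (c) concerns the usual logit adjustment $w=g/\pi$. In the worst case it needs on the order of $m$ examples of the rarest class, however the scorer is trained. By Theorem 1, learned scalings need $\tilde O(d)$.

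### 4.5 Guarantees for $\delta$-Worst Accuracy

A loss is *proper* if $z=p$ minimizes $\sum_yp_y\ell(y,z)$ for every $p\in\Delta_m$. The 0-1 loss $\mathbf 1(y\ne\arg\max_jz_j)$, with fixed tie-breaking, is proper. It is not convex in the logits, so we replace averaging by randomization. For a randomized scorer $\hat S$ and a distribution $\omega$ on scalings, let $\hat S[\omega]$ denote $\hat S[w]$ with $w\sim\omega$ drawn independently. Losses are averaged over this randomness.

**Theorem 5.** *Let $\ell$ be a measurable proper loss with values in $[0,1]$, and let $d=\log|\mathcal F|<\infty$. Put $Q=16(d+m\log n+\log\frac1\alpha+2)$. There are a fixed set $\Gamma$ of at most $n^m$ scalings and a learner that returns a randomized scorer $\hat S$ with the following property. With probability at least $1-\alpha$, every $f\in\mathcal F$ has a distribution $\omega_f$ on $\Gamma$ such that*
$$
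\sum_in\pi_i\big(\ell_i(\hat S[\omega_f])-\ell_i(f)\big)_+^2\le Q. \tag{2}
$$
*Let $\hat\omega_{\mathbb G}$ minimize the robust validation loss over distributions on $\Gamma$. With probability at least $1-2\alpha$, for all $\mathbb G$,*
$$
\mathrm{DRL}(\hat S[\hat\omega_{\mathbb G}];\mathbb G)\le\min_{f\in\mathcal F}\mathrm{DRL}(f;\mathbb G)+\sqrt{Q\max_{g\in\mathbb G}\sum_i\frac{g_i^2}{n\pi_i}}+2\sqrt{\Big(m\log 3n+\log\frac1\alpha\Big)\max_{g\in\mathbb G}\sum_i\frac{g_i^2}{N_i}} .
$$

The proof is in Appendix A.4. For $N_i\asymp n\pi_i$, this is, up to logarithms, the bound that uniform convergence (Lemma 7) gives for robust retraining over $\mathcal F$.

### 4.6 Reusable Models under Group Prior Shifts

If the attribute is observed at test time, Theorems 1, 3 and 5 hold with groups in place of classes and one scaling per attribute. If it is not observed, Theorem 5 still holds, with a scorer that outputs one score per group. Both statements use group labels during pre-training. Appendix B gives the reductions.

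## 5 Related Work

**Robustness to Prior Shifts.** Logit adjustment (Menon et al., 2021) and DROPS (Wei et al., 2023) are justified through the Bayes-optimal scorer. Woodworth et al. (2017) showed, for fairness constraints, that post-processing the best model of a restricted family can be far from optimal. The example in Section 3 is of the same kind. Multi-distribution learning (Haghtalab et al., 2022; Zhang et al., 2024) gives optimal sample complexity for a single worst-case objective.

**Omniprediction.** The idea of training once and post-processing for many losses is due to Gopalan et al. (2022). For binary labels, Hu et al. (2023) and Globus-Harris et al. (2023) extend it to constrained problems through multicalibration. Okoroafor et al. (2025) and Gibbs and Tibshirani (2025) obtain the rate $n^{-1/2}$ for bounded proper losses. For $m$ classes and broad loss families, Hu et al. (2026) use about $\varepsilon^{-(m+1)}$ samples; see also arXiv:2612.32399. Zhao et al. (2021) and Noarov et al. (2025) avoid exponential dependence for restricted families of decisions. Theorem 5 applies the technique of the latter to a grid of priors.

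Theorem 1 differs from these results in giving a $1/n$ rate on every class, with only logarithmic dependence on $m$. An omnipredictor for reweighted cross-entropy responds to the prior $g$ with the scaling $g/\pi$. By Theorem 4(c), no such omnipredictor can have this dependence on $m$.

**Aggregation and Defensive Forecasting.** The rate $\log|\mathcal F|/n$ for a single log-loss is classical (Yang, 2000). Choosing predictions so that total wealth cannot grow is defensive forecasting. The closest result is that of Chernov and Vovk (2009), where each expert brings its own mixable proper loss. Stationary distributions play a similar role in Blum and Mansour (2007), and Lemma 2 can be read as the linear system for a Cobb–Douglas exchange equilibrium (Eaves, 1985). Products of two-point mixtures appear in Xie and Siegmund (2013). Mixing a comparator with the learner to obtain high-probability bounds follows van der Hoeven et al. (2023).

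The new step is to learn each model's stakes class by class, use them as its scaling, and average them jointly with the scorer. This avoids any enumeration of priors.

## 6 Conclusions

Post-hoc scaling does not need an accurate estimate of the class probabilities. With suitable pre-training, one scorer matches every model of an arbitrary family on every class, and its dependence on the size of the family is optimal up to logarithms. Two questions remain. The first is whether the additive $m$ and the randomization in Theorem 5 can be removed. The second is which large structured families allow the enumeration of $\mathcal F$ to be avoided.

## A Proofs

### A.1 Proof of Theorem 1

*Proof of Lemma 2.* All rates are positive, so $s$ is unique and has positive entries. Stationarity gives
$$
\sum_fq_{f,i}\,\langle s,c_f\rangle=\sum_js_jR_{ji}=s_i\sum_jR_{ij}=s_i\sum_fc_{f,i}. \tag{3}
$$
Since $c_{f,i}\,q_{f,i}/s[c_f]_i=q_{f,i}\langle s,c_f\rangle/s_i$, dividing (3) by $s_i$ proves the claim. ∎

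We also need a scalar inequality. Let $\psi(u)=\log\frac{1+e^u}2$.

**Lemma 6.** *Let $L\ge2$ and $\lambda=1/(2L)$. For all $u\le L$, we have $e^{-\lambda\psi(u)}\le1-\lambda u/2$.*

*Proof.* The two sides agree at $u=0$. Write $\phi=\psi'=e^u/(1+e^u)$. The derivative of the left side minus the right side is $\lambda(\frac12-\phi e^{-\lambda\psi})$. It suffices to show that this is nonnegative for $u\le0$ and nonpositive on $[0,L]$.

For $u\le0$ we have $\psi\le0$, so $\phi e^{-\lambda\psi}\le\phi e^{-\psi}=2\phi(1-\phi)\le\frac12$.

The function $\log\phi-\lambda\psi$ is concave. It equals $-\log2$ at $0$. At $L$ it is at least $-e^{-L}-\frac12>-\log2$. Hence $\phi e^{-\lambda\psi}\ge\frac12$ on $[0,L]$. ∎

*Proof of Theorem 1.*

**Total wealth is constant.** Initially $V_{f,i}=1$, so $\sum_fW_f^{(1)}=1$. All accounts remain positive. Step 3 multiplies $V_{f,y_t}$, and hence $W_f$, by $1+b^{(t)}_{f,y_t}(e^{u_{t,f}}-1)$. Scaling by $c_f$ is the same as scaling by $b_f^{(t)}$. Lemma 2 therefore gives
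$$
\sum_f\big(W_f^{(t+1)}-W_f^{(t)}\big)=\sum_fc_{f,y_t}\big(e^{u_{t,f}}-1\big)=0 .
$$
So $\sum_fW_f^{(t)}=1$ for all $t\le n+1$, where $W_f^{(n+1)}$ is the final wealth. By induction, this also verifies the summability needed in Step 2.

**The predictions are bounded below.** In (3) we have $q_{f,i}\ge\frac1{nm}$, $\langle s,c_f\rangle\ge W_f^{(t)}/n$ and $\sum_fc_{f,i}\le\frac12$. Thus, for all $x$ and $i$,
$$
s_i^{(t)}(x)\ge\frac2{n^2m},\qquad s^{(t)}[b_f^{(t)}]_i(x)\ge\frac4{n^3m}. \tag{4}
$$
In particular, $|u_{t,f}|\le L$.

**A bound for each set of classes.** Define a probability distribution on subsets of $[m]$ by $\nu(B)=m^{-|B|}(1-\frac1m)^{m-|B|}$. Fix $f$ and $B$, and put
$$
K=\log\frac1{\mu(f)\nu(B)}\le d_f+|B|\log m+\log4,\qquad U_t=u_{t,f}\,\mathbf 1(y_t\in B).
$$
We bound each final $V_{f,i}$ below by one of its two accounts. For $i\in B$ we use $\beta=\frac12$, whose update factor is $e^{\psi(u_{t,f})}$. For $i\notin B$ we use $\beta=\frac1n$, whose update factor is at least $1-\frac1n$. Since $\psi(0)=0$ and $(1-\frac1n)^n\ge\frac14$,
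$$
1\ge W_f^{(n+1)}\ge\tfrac14\,\mu(f)\,\nu(B)\exp\Big(\sum_t\psi(U_t)\Big).
$$
Hence, for every sample,
$$
\sum_t\psi(U_t)\le K+\log4. \tag{5}
$$

**From the sample to the population.** Let $\mathbb E_{t-1}$ denote expectation given the first $t-1$ examples. Those examples determine the function $s^{(t)}$ and the stakes $b_f^{(t)}$. Therefore
$$
\mathbb E_{t-1}U_t=\sum_{i\in B}\pi_i\Big(\ell_i(s^{(t)}[b_f^{(t)}])-\ell_i(\tilde f)\Big). \tag{6}
$$
By Lemma 6, $\mathbb E_{t-1}e^{-\lambda\psi(U_t)}\le\exp(-\frac\lambda2\mathbb E_{t-1}U_t)$. It follows that
$$
\mathbb E\exp\Big(\lambda\sum_t\big(\tfrac12\mathbb E_{t-1}U_t-\psi(U_t)\big)\Big)\le1 .
$$
Apply Markov's inequality with failure probability $\alpha\mu(f)\nu(B)$, take a union bound over $(f,B)$, and use (5). With probability at least $1-\alpha$, for all $f$ and $B$,
$$
\sum_t\mathbb E_{t-1}U_t\le2(K+\log4)+4L\Big(K+\log\frac1\alpha\Big). \tag{7}
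$$

**One scorer and one scaling.** The map $v\mapsto\log\sum_je^{v_j}-v_i$ is convex. Up to a constant common to all classes, the logits of $\hat s[w_f](x)$ are the average over $t$ of $\log s^{(t)}(x)+\log b_f^{(t)}$. Thus
$$
\ell_i(\hat s[w_f])\le\frac1n\sum_t\ell_i(s^{(t)}[b_f^{(t)}]).
$$
Also $\ell_i(\tilde f)\le\ell_i(f)+2/n$. By (6) and (7), the left side of (1) is at most
$$
(4L+2)K+4L\log\tfrac1\alpha+2\log4+2 .
$$
Since $L\ge\log250>4+2/\log4$, this is at most the right side of (1). ∎

### A.2 Proof of Theorem 3

Write $\hat\ell_i$ for the average validation loss on class $i$.

**Lemma 7.** *Fix $M$ scorers whose losses lie in $[0,R]$. With probability at least $1-\alpha$, each of them satisfies*
$$
\sum_iN_i(\hat\ell_i-\ell_i)^2\le R^2\Big(m\log3+\log\frac M\alpha\Big).
$$

*Proof.* For one scorer, the variables $\xi_i=\sqrt{N_i}(\hat\ell_i-\ell_i)/R$ are independent. Hoeffding's inequality gives $\mathbb P(e^{\xi_i^2}>v)\le2v^{-2}$ for $v\ge1$, so $\mathbb Ee^{\xi_i^2}\le3$. Apply Markov's inequality to $\exp(\sum_i\xi_i^2)$ and take a union bound. ∎

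*Proof of Theorem 3.* Work on the event of Theorem 1, and put $e_i=\ell_i(\hat s[w_f])-\ell_i(f)$. Taking $B=\{i:n\pi_ie_i>5L\log m\}$ in (1) gives
$$
\sum_i\big(n\pi_ie_i-5L\log m\big)_+\le5L\Big(d_f+\log\frac4\alpha\Big).
$$
Hence, for every $g\in\Delta_m$,
$$
\sum_ig_ie_i\le\frac{5L}n\left\{\Big(d_f+\log\frac4\alpha\Big)\max_i\frac{g_i}{\pi_i}+\log m\sum_i\frac{g_i}{\pi_i}\right\}. \tag{8}
$$

Now condition on the training sample. The unnormalized geometric means that define $\hat s$ sum to at most one, so (4) gives $\hat s_i\ge2/(n^2m)$. For $w\in[1/n,1]^m$, the losses of $\hat s[w]$ therefore lie in $[0,L]$.

Apply Lemma 7 to the grid with $N+1$ equally spaced values of each $\log w_i$. The loss is 2-Lipschitz in $\log w$ for the sup norm, so rounding to the grid changes it by at most $L/(3N)$. Put $A=m\log(3N+3)+\log\frac1\alpha$. With probability at least $1-\alpha$, for all $w\in[1/n,1]^m$,
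$$
\Big(\sum_iN_i\big(\hat\ell_i(\hat s[w])-\ell_i(\hat s[w])\big)^2\Big)^{1/2}\le L\sqrt A+L\le2L\sqrt A .
$$
By Cauchy–Schwarz, the validation and population robust losses differ by at most $2L\big(A\max_{g\in\mathbb G}\sum_ig_i^2/N_i\big)^{1/2}$, for all $w$ and $\mathbb G$. The robust loss of $\hat w_{\mathbb G}$ exceeds that of $w_f$ by at most twice this amount. Combining with (8) completes the proof. ∎

### A.3 Proof of Theorem 4

All three parts use the following form of Assouad's argument.

**Lemma 8.** *Let $E_l^+$ and $E_l^-$, for $l$ in a finite set, be pairwise disjoint sets, each of probability $p/2$ under a distribution $\mathcal D_0$. Let $\theta>0$ satisfy $\theta^2=\min\{\frac14,\frac1{6np}\}$. For a sign vector $\sigma$, let $\mathcal D_\sigma$ have density $1\pm\theta\sigma_l$ on $E_l^\pm$ and density $1$ elsewhere, relative to $\mathcal D_0$. Draw $\sigma$ uniformly, and run a learner on $n$ examples from $\mathcal D_\sigma$. If $A_+$ and $A_-$ are nonnegative functions of its output with $A_++A_-\ge\kappa$, then $\mathbb EA_{\sigma_l}\ge\kappa/4$.*

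*Proof.* Fix the other signs. The two laws of the sample have KL divergence $np\theta\log\frac{1+\theta}{1-\theta}\le3np\theta^2\le\frac12$. By Pinsker's inequality they share mass at least $\frac12$. Integrate $\frac12(A_++A_-)$ over this shared part. ∎

In each part we bound the average over $\sigma$, which gives the bound for some $\sigma$. We also use the following fact. Under any prior, the excess cross-entropy over the Bayes scorer is the expected KL divergence from that scorer.

*Proof of (a).* Let $\gamma'=\min\{\gamma,\frac12\}$ and $\rho=\gamma'/(1-\gamma')\le1$, and put
$$
g^\circ=\Big(\gamma',\frac{1-\gamma'}{m-1},\dots,\frac{1-\gamma'}{m-1}\Big).
$$
By symmetry and convexity, $\mathbb G$ contains the uniform prior and the vector of this form with first entry $\gamma$. Since $\frac1m\le\gamma'\le\gamma$, it contains $g^\circ$.

The instances are the points $(l,\xi,\zeta,j)\in[d]\times\{\pm1\}^2\times\{2,\dots,m\}$, together with a private point $\bot_j$ for each $j\ge2$. Set
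$$
P_1(l,\xi,\zeta,j)=\frac{1+\theta\sigma_l\xi}{4d(m-1)},\qquad P_j(l,\xi,\zeta,j)=\frac{\rho(1+\theta\zeta)}{4d},\qquad P_j(\bot_j)=1-\rho .
$$
This is the setting of Lemma 8 with $p=\pi_1/d$. Let $f_\sigma$ be the Bayes scorer under the prior $g^\circ$, and let $\mathcal F=\{f_\sigma\}$. At $(l,\xi,\zeta,j)$, it gives label 1 the probability
$$
\frac{1+\theta\sigma_l\xi}{2+\theta\sigma_l\xi+\theta\zeta} \tag{9}
$$
and gives the rest to label $j$. It has no loss at the private points.

Exchanging $\sigma_l\xi$ with $\zeta$ shows that $\ell_j(f_\sigma)=\rho\,\ell_1(f_\sigma)$ for $j\ge2$. Either $\rho=1$ or $g_1^\circ=\gamma$, so $g^\circ$ is a worst-case prior for $f_\sigma$. The excess robust loss of $\hat f$ is therefore at least its excess over $f_\sigma$ under $g^\circ$.

Under $g^\circ$, each of the $4d(m-1)$ non-private points has mass at least $\gamma'/(4d(m-1))$. By Pinsker's inequality, the conditional excess at such a point is at least twice the squared error in estimating (9). Put $z=1+\theta\zeta\in[\frac12,\frac32]$. Flipping $\sigma_l$ changes (9) by
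$$
\frac{2\theta z}{(1+z)^2-\theta^2}\ge\frac{4\theta}9 .
$$
The two possible squared errors thus sum to at least $8\theta^2/81$. By Lemma 8, the expected excess is at least $4\gamma'\theta^2/81$. The claim follows because $\gamma'\ge\gamma/2$ and $\theta^2\ge\frac16\min\{1,d/(n\pi_1)\}$. ∎

*Proof of (b).* The instances are $(l,\xi)\in[m/2]\times\{\pm1\}$. Set
$$
P_{2l-1}(l,\xi)=\frac{1+\theta\sigma_l\xi}2,\qquad P_{2l}(l,\xi)=\frac12 .
$$
Here $p=1/m$ and $\theta^2=m/(6n)$. At $(l,\xi)$, let $f_\pm$ give label $2l-1$ the probability $(1\pm\theta\xi)/(2\pm\theta\xi)$ and give label $2l$ the rest. Then $f_{\sigma_l}$ is the Bayes scorer on pair $l$. So the two excess losses of that pair, relative to $f_{\sigma_l}$, have a nonnegative sum.

Renormalizing a prediction to the two labels of the pair can only lower its losses. We may assume that $\hat s$ is positive on those labels, since otherwise the loss is infinite. Let $\hat\sigma_l\in\{-1,0,1\}$ be the sign of the change in the odds $\hat s_{2l-1}/\hat s_{2l}$ from $(l,-1)$ to $(l,1)$. No scaling changes this sign.

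The probability assigned by $f_{\sigma_l}$ changes by at least $\theta/2$ in the direction $\sigma_l$. If $\hat\sigma_l\ne\sigma_l$, every scaling therefore errs by at least $\theta/4$ at one of the two points. That point has $(P_{2l-1}+P_{2l})$-mass at least $\frac34$. By Pinsker's inequality, the summed excess of the pair is then at least $\theta^2/16$. Lemma 8 gives $\mathbb P(\hat\sigma_l\ne\sigma_l)\ge\frac14$.

For $f_\pm$, take $B$ to be the union of the pairs $l\le k$ with $\sigma_l=\pm1$. Bounding the maximum over the two models by their average gives the lower bound
$$
\frac12\cdot\frac nm\cdot\frac k4\cdot\frac{\theta^2}{16}=\frac k{768}.\qquad∎
$$

*Proof of (c).* The instances are $2,\dots,m$. For $j\ge2$, let $P_j$ be the point mass at $j$. For $l\le(m-1)/2$, set
$$
P_1(2l)=\frac{1+\theta\sigma_l}{m-1},\qquad P_1(2l+1)=\frac{1-\theta\sigma_l}{m-1}.
$$
Here $p=2\pi_1/(m-1)$. At the point $j$, let $f$ give probability $\frac12$ to each of the labels $1$ and $j$. Take $g_1=\frac12$ and $g_j=P_1(j)/2$. Under $g$, the model $f$ is the Bayes scorer, and the point $j$ has mass $P_1(j)\ge\frac1{2(m-1)}$.

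The log-odds of label $j$ against label 1 under $\hat s[g/\pi]$ at this point are
$$
v=\log\frac{\pi_1\hat s_j(j)}{\pi_j\hat s_1(j)}+\log P_1(j).
$$
The conditional excess is at least $\log\cosh(v/2)$, and it is infinite if either score vanishes. For fixed $\hat s$, the two possible values of $v$ differ by at least $2\theta$. By convexity, the two lower bounds sum to at least $2\log\cosh(\theta/2)\ge\theta^2/5$. By Lemma 8, the expected excess is at least $\theta^2/40$, which proves the claim. ∎

### A.4 Proof of Theorem 5

Let $\Gamma=\{\frac1n,\frac2n,\dots,\frac{\lfloor n/2\rfloor}n\}^m$ and $M=|\mathcal F||\Gamma|$. Keep an account $W_{f,b}$ for each $(f,b)\in\mathcal F\times\Gamma$, initially $1/M$.

**The prediction in round $t$.** Fix $x$. For $s\in\Delta_m$ with positive entries, define
$$
v(s)_y=\sum_{f,b}W_{f,b}\,b_y\big(\ell(y,s[b])-\ell(y,f(x))\big).
$$
These vectors are uniformly bounded. Since $s_yb_y$ is proportional to $s[b]_y$, properness gives $\langle s,v(s)\rangle\le0$.

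Let $\epsilon=\frac1n\sum_{f,b}W_{f,b}$. We claim that some finite mixture of vectors $v(s)$, with $s$ rational, has all coordinates below $\epsilon$. Otherwise, separating their convex hull from the open set $\{z:\max_yz_y<\epsilon\}$ gives a $q\in\Delta_m$ with $\langle q,v(s)\rangle\ge\epsilon$ for all such $s$. Letting $s\to q$ gives a contradiction.

The mixture can be given rational weights. Take the first such mixture in a fixed enumeration, which makes the choice measurable in $x$. Let $S^{(t)}(x)$ be a random $s$ drawn with these weights.

**The update.** Multiply $W_{f,b}$ by $1+Z_t$, where
$$
Z_t=b_{y_t}\Big(\mathbb E\,\ell\big(y_t,S^{(t)}[b](x_t)\big)-\ell\big(y_t,f(x_t)\big)\Big)\in\big[-\tfrac12,\tfrac12\big]
$$
and the expectation is over the scorer's randomness. Total wealth grows by a factor of at most $1+\frac1n$ per round. Hence $\prod_t(1+Z_t)\le eM$ for every $(f,b)$. The output $\hat S$ uses $S^{(t)}$ for a uniformly random $t$.

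**Concentration.** For $z\ge-\frac12$ we have $\frac1{1+z}\le1-z+2z^2$. Therefore
$$
\prod_t\frac{\exp\big(\mathbb E_{t-1}Z_t-2\sum_i\pi_ib_i^2\big)}{1+Z_t}
$$
has mean at most one. Write $e_i(b)=\ell_i(\hat S[b])-\ell_i(f)\in[-1,1]$. By Markov's inequality and a union bound, with probability at least $1-\alpha$, for all $(f,b)$,
$$
\sum_in\pi_i\big(b_ie_i(b)-2b_i^2\big)\le K:=1+2\log M+\log\frac1\alpha. \tag{10}
$$

**Choosing the scaling.** Fix $f$. For a distribution $\omega$ on $\Gamma$ and $a\in[0,\frac14]^m$, let
$$
\Phi(\omega,a)=\sum_in\pi_i\big(a_i\,\mathbb E_{b\sim\omega}e_i(b)-2a_i^2\big).
$$
Every such $a$ is within $1/n$ of some $b\in\Gamma$ in the sup norm. For $|e|\le1$, the map $z\mapsto ze-2z^2$ is 3-Lipschitz on $[0,\frac12]$. So (10) gives $\max_a\min_\omega\Phi\le K+3$.

The function $\Phi$ is continuous, affine in $\omega$ and concave in $a$, and both domains are compact and convex. By the minimax theorem, some $\omega_f$ satisfies $\Phi(\omega_f,a)\le K+3$ for all $a$. Taking $a_i=\frac14(\mathbb E_{\omega_f}e_i)_+$ yields
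$$
\sum_in\pi_i(\mathbb E_{\omega_f}e_i)_+^2\le8(K+3)\le Q,
$$
which is (2).

By Cauchy–Schwarz, the robust loss of $\hat S[\omega_f]$ exceeds that of $f$ by at most the first square root in the theorem. Finally, apply Lemma 7 to the scorers $\hat S[b]$, $b\in\Gamma$, with losses averaged over the scorer's randomness. Its bound extends to mixtures by convexity. Comparing $\hat\omega_{\mathbb G}$ with $\omega_f$ as in Appendix A.2 gives the second square root. ∎

## B Extension to Group-prior Shifts

Treat the group $(a,y)$ as the label, so that $m$ is the number of groups.

**Attribute observed at test time.** Treat $(x,a)$ as the instance. Extend each model by $f_{(a',y)}(x,a)=\mathbf 1(a'=a)f_y(x,a)$. This leaves its cross-entropy on every group unchanged, so Theorems 1 and 3 apply. At $(x,a)$, restrict $\hat s[w]$ to the groups with attribute $a$ and renormalize. This can only lower each loss. The result is a fixed scorer scaled by the attribute-specific vector $w_{(a,\cdot)}$.

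**Attribute not observed at test time.** For $z\in\Delta_m$, let $\bar z_y=\sum_az_{(a,y)}$. If $\ell$ is a proper loss on classes, then $\ell'((a,y),z)=\ell(y,\bar z)$ is a proper loss on groups. Indeed, its expectation under $p$ is the expectation of $\ell(\cdot,\bar z)$ under $\bar p$. Extend each model by dividing $f_y$ equally among the attributes, and apply Theorem 5 to $\ell'$. The resulting classifier scales the group scores and sums them within each class. The same reduction, with $(x,a)$ as the instance, gives Theorem 5 when the attribute is observed.
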